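# Learning Tree Automata on Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that term rewriting advice can lower the parameter on which the cost of learning a tree language depends. Fix a signature and a finite term rewriting system, possibly with repeated variables in left-hand sides. Let $n$ be the number of states of the smallest deterministic tree automaton that agrees with the target language on normal forms. We give an algorithm that uses membership and equivalence queries about normal forms to learn an automaton that is correct on them. It runs in time polynomial in $n$ and the size of counterexamples, and the number and size of its candidate automata are polynomial in $n$ alone. The degrees depend on the fixed system.

If the system is weakly normalizing and consistent with the target, the output determines the whole target, which need not be regular. If the target is also regular, then $n^{O(1)}$ ordinary equivalence queries suffice, although its minimal automaton can be exponentially larger than $n$. We also obtain polynomial-time learning of deterministic tree automata with equality tests between brothers, over any fixed signature. Under standard cryptographic assumptions, the main theorem fails if the system is part of the input or if rules are matched modulo associativity.

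## 1 Introduction

**Active automata learning.** Angluin's algorithm [1] identifies a regular language in polynomial time from membership and equivalence queries. Its variants for deterministic finite tree automata (DFTA) [5, 18] have a cost governed by the number $N$ of states of the minimal DFTA of the target.

**Learning with advice.** Kopystiański and Otop [13], extending work of Fica and Otop on words [7], supply the learner with a term rewriting system (TRS) whose rules preserve membership in the target. A candidate automaton that violates a rule is refuted without an equivalence query. This saves many queries in experiments, but the learner still discovers all $N$ states, and its guarantees remain expressed in terms of $N$.

Two observations in [13] suggest that advice should be worth more. First, making a DFTA respect associativity can enlarge it exponentially. The learner then spends most of its effort on states that only implement the advice. Second, rules such as $f(X,X)\to a$ express properties beyond the reach of DFTA, but the target is required to be regular.

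**Learning on normal forms.** If every tree can be rewritten to a normal form, the advice reduces the target to its restriction to normal forms. We therefore measure the cost of learning by the least number $n$ of states of a DFTA that is correct on normal forms and arbitrary elsewhere. We have $n\le N$. Moreover, $n$ can be logarithmic in $N$, and it can be finite for a non-regular target.

For a left-linear TRS the set of normal forms is regular, and one can simply learn its intersection with the target. This fails for idempotence, absorption and cancellation rules, which repeat variables. Their normal forms are in general not regular. Also, the basic step of Angluin-style algorithms, replacing a subtree by a representative of its state, can create a redex arbitrarily far above that subtree. The answer to the resulting query need not reflect the small automaton at all.

**Contributions.**

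1. For every fixed TRS, we learn a DFTA that is correct on normal forms in time polynomial in $n$ and the size of counterexamples, using queries about normal forms (Section 3). The output has $n^{O(1)}$ states, but need not be minimal.
2. In the model of [13], with a regular target and an ordinary teacher, we show that any fixed weakly normalizing, consistent TRS reduces the number of equivalence queries to $n^{O(1)}$ (Section 4.1).
3. We learn deterministic automata with equality tests between brothers in polynomial time. We also show that size-reducing rules of bounded size need not be given in advance (Sections 4.2 and 4.3).
4. Under cryptographic assumptions, we rule out a polynomial dependence on the TRS and an extension to rewriting modulo associativity (Section 5).

**Related work.** In [7, 13], normal forms serve as cache keys, while the learned automaton remains the full one. The framework of [10] likewise learns a whole finite algebra. Learning with a regular reference language is studied in [14], and with an incomplete teacher in [19]. The learnable nominal tree automata of [16] compare data values rather than subtrees. We know of no earlier polynomial-time learner for normal forms of arbitrary TRSs, or for the automata of Bogaert and Tison [3].

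Our closest technical predecessor is the work of Comon and Jacquemard [4] on ground reducibility. The distinction between near and far equalities is theirs, and Lemmas 5 and 12 are variants of their pumping lemma and emptiness test. Families of mutually independent trees, similar to our sunflowers, also appear in [9]. We use discrimination trees [12], the idea of keeping their tests short [11], compressed counterexamples [15], and sunflower pruning from parameterized algorithms [8].

## 2 Preliminaries

### 2.1 Trees and contexts

We fix a finite signature $\mathcal F$. A **tree** is a ground term over $\mathcal F$, and $t|_\gamma$ is the subtree of $t$ at position $\gamma$. Unless stated otherwise, trees are represented as directed acyclic graphs (DAGs), and their size is the size of this representation.

A **letter** is a context $x=f(u_1,\dots,\square,\dots,u_k)$ whose hole is a child of the root. The $u_i$ are its **side trees**. Every context is a unique composition $e=x_1\cdots x_\ell$ of letters, with $x_1$ outermost. We call $\ell$ the **depth** of $e$, and write $e[t]$ for the result of filling the hole with $t$.

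### 2.2 Tree automata and rewriting

DFTA are bottom-up and complete, and $L(\mathcal A)$ is the language of $\mathcal A$.

A **TRS** $\mathcal R$ is a finite set of rules $l\to r$, where $l$ is not a variable. We write $D$ for the set of irreducible trees, or **normal forms**. It is closed under subtrees. The TRS is **weakly normalizing** if every tree rewrites to some normal form. It is **consistent** with a language $L$ if $s\to_{\mathcal R}t$ implies $s\in L\Leftrightarrow t\in L$.

Let $d\ge1$ bound the length of positions in left-hand sides. The **window** of a tree consists of its positions of length at most $d$, and the **value** at such a position is the subtree rooted there. Let $p\geq 2$ bound the number of positions in a window.

The **shape** of a tree is its window, labelled with symbols. Its **type** is its shape together with the set of pairs of window positions that have equal values. There are finitely many types. The type determines whether the root is a redex, and additional equalities preserve a redex.

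All hidden constants, including exponents, depend only on $\mathcal F$ and $\mathcal R$.

### 2.3 Sunflowers

A family of tuples is a **sunflower** if, in each coordinate, the tuples are either all equal or pairwise distinct. The coordinates of the first kind form its **kernel**. We apply this notion to trees of one shape by taking their tuples of window values. We use two classical facts.

- **Sunflower lemma** [6]. Among more than $r!\,K^r$ distinct $r$-tuples there is a sunflower of $K+1$ tuples. It can be found in polynomial time [8].
- **Turán's theorem.** A graph with $M$ vertices and no independent set larger than $\alpha$ has at least $M^2/(2\alpha)-M/2$ edges.

## 3 Learning on normal forms

**Definition 1.** For a tree language $L$, let $n_{\mathcal R}(L)$ be the least number of states of a DFTA $\mathcal A$ with $L(\mathcal A)\cap D=L\cap D$. A **normal-form teacher** answers two kinds of queries:

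- **membership:** given $t\in D$, is $t\in L$?
- **equivalence:** given a DFTA $\mathcal H$, is $L(\mathcal H)\cap D=L\cap D$? If not, the teacher returns a tree of $D$ on which $\mathcal H$ errs.

Suppose that $\mathcal R$ is weakly normalizing and consistent with $L$. Then a DFTA that is correct on $D$ decides all of $L$: normalize the input and run the automaton. If this procedure errs on a tree, the computed normal form is a counterexample in the sense of Definition 1.

**Example 2.** (a) Let $\mathcal R$ consist of $f(X,f(Y,Z))\to f(f(X,Y),Z)$. Take a minimal word automaton with $k\ge2$ states and three letters that generate all transformations of its states. Let $L$ contain the trees whose sequence of leaves it accepts. The states of the minimal DFTA of $L$ are the elements of the syntactic semigroup, so $N=k^k$. Normal forms are left combs, on which a DFTA can simulate the word automaton. Hence $n_{\mathcal R}(L)\le k+3$.

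(b) Let $\mathcal R$ consist of $\mathit{eq}(X,X)\to\top$, and let $L$ contain the trees with normal form $\top$. Then $n_{\mathcal R}(L)=2$. The language is not regular, since $\mathit{eq}(g^i(a),g^j(a))\in L$ exactly when $i=j$.

**Theorem 3.** *Fix $\mathcal F$ and $\mathcal R$. There is a deterministic algorithm that, given a normal-form teacher for a language $L$ with $n=n_{\mathcal R}(L)<\infty$, returns a DFTA that agrees with $L$ on $D$. The algorithm does not know $n$, and:*

1. *it asks $O(n^p)$ equivalence queries, and $O(n)$ if $d=1$;*
2. *every candidate DFTA has $n^{O(1)}$ states;*
3. *it runs in time $(n+m)^{O(1)}$, where $m$ is the size of the largest counterexample.*

We prove the theorem in the rest of this section. A state of the candidate will have a family of representatives, diverse enough that every short context can be tested on one of them, provided that it fits some tree reaching that state. We first show that short contexts suffice. We then construct families that keep their diversity under transitions.

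### 3.1 Replacing subtrees

For a letter $x$, let $W(x)$ be the set of subtrees at those positions of $x$ that lie in side trees and have length at most $d$. Thus $|W(x)|\le p$. For $e=x_1\cdots x_\ell$ we define:

- $\mathrm{Near}(e)$, the union of $W(x_c)$ over the last $\min(\ell,d-1)$ letters;
- $\mathrm{Far}(e)$, the set of trees $s$ such that $x_{a+1}\cdots x_\ell[s]\in W(x_c)$ for some $1\le c\le a\le\ell$ with $a<c+d$;
- $U(e)=\mathrm{Near}(e)\cup\mathrm{Far}(e)$.

**Lemma 4.** *Let $e$ have depth $\ell$ and contain $\sigma$ distinct letters.*

1. *We have $|\mathrm{Near}(e)|\le dp$, $|\mathrm{Far}(e)|\le dp\sigma$ and $|U(e)|\le2dp\ell$.*
2. *Let $s\in D$ and $e[t]\in D$. Suppose that $s,t$ have the same shape and that every equality between window values of $s$ also holds in $t$. If $e[s]\notin D$, then $s\in\mathrm{Far}(e)$, or some non-root window position $\gamma$ satisfies $s|_\gamma\in\mathrm{Near}(e)$ and $s|_\gamma\ne t|_\gamma$.*

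*Proof.* (1) Only the bound on $\mathrm{Far}(e)$ needs an argument. The sets $W(x_c)$ contain at most $p\sigma$ trees in total. Fix one of them, $w$, and let $c^*$ be the last index with $w\in W(x_{c^*})$. Suppose that $x_{a+1}\cdots x_\ell[s]=w\in W(x_c)$ with $c\le a<c+d$. Then $c^*\le a$, because $w$ is not a proper subtree of itself. Also $a<c^*+d$. So there are at most $d$ choices of $a$, and each determines $s$.

(2) The tree $s$ and all side trees are irreducible. Hence $e[s]$ has a redex at a proper ancestor of the hole, at some depth $r<\ell$. The function symbols of the corresponding left-hand side also match $e[t]$ at this node. Therefore two occurrences of one variable lie at positions $\alpha,\beta$ whose subtrees are equal in $e[s]$ and different in $e[t]$. These positions are incomparable and have length at most $r+d$.

They cannot both lie in side trees, which are unchanged. If neither did, both would lie strictly below the hole, contrary to the assumption on equalities. So we may assume that $\alpha$ lies in a side tree of $x_c$, where $c>r$, and that $\beta$ lies in no side tree. The subtree at $\alpha$ belongs to $W(x_c)$.

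If $\beta$ is strictly below the hole, then $\ell+1\le r+d$. Thus $x_c$ is among the last $d-1$ letters, and the second alternative holds. Otherwise $\beta$ lies on the path to the hole, at some depth $a\le\ell$. Incomparability gives $c\le a$, and $a\le r+d<c+d$. Hence $s\in\mathrm{Far}(e)$. ∎

### 3.2 Shortening contexts

**Lemma 5.** *There is a constant $\kappa\geq1$ with the following property. Let $\mathcal A$ have $n$ states, let $e=x_1\cdots x_\ell$ with $\ell>\kappa n^6$, and let $e[u_0],e[u_1]\in D$. Then deleting some nonempty block of consecutive letters gives a context $e'$ such that, for both $b=0,1$, the tree $e'[u_b]$ is irreducible and reaches the same state as $e[u_b]$.*

*Proof.* We assume that no deletion works and bound $\ell$. Put $e_i=x_1\cdots x_i$ and $t_i^b=x_{i+1}\cdots x_\ell[u_b]$. For fixed $b$, the trees $t_i^b$ are distinct. Colour each $i\in\{0,\dots,\ell-1\}$ with the states and types of $t_i^0$ and $t_i^1$. There are $O(n^2)$ colours.

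Join $i<j$ by an edge if they have the same colour and there are no $b$ and window position $\gamma$ with
$$t_j^b|_\gamma\in\mathrm{Near}(e_i)\quad\text{and}\quad t_j^b|_\gamma\ne t_i^b|_\gamma. \tag{1}$$

To bound independent sets, associate with $i$ the tuple of all window values of $t_i^0$ and $t_i^1$. Consider a sunflower of indices of one colour, with least index $i$. Condition (1) can hold only in a coordinate outside the kernel, so it holds for at most $2p\cdot dp$ other indices of the sunflower. An independent sunflower thus has at most $2dp^2+1$ elements. By the sunflower lemma, an independent set has $O(1)$ elements of each colour. The independence number is therefore $\alpha=O(n^2)$.

For an edge $i<j$, deleting $x_{i+1}\cdots x_j$ preserves both states, so it must destroy irreducibility. By Lemma 4,
$$t_j^b\in\mathrm{Far}(e_i)\quad\text{for some }b. \tag{2}$$
Let $\sigma$ be the number of distinct letters of $e$. For each $i$, at most $2dp\sigma$ indices $j$ satisfy (2). Turán's theorem gives $\ell^2/(2\alpha)-\ell/2\le2dp\sigma\ell$, so $\ell=O(\alpha\sigma)$.

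Now choose $\sigma$ indices $i$ whose letters $x_{i+1}$ are distinct. We count the edges $i<j$ among them, taking $b$ as in (2).

- Suppose that $t_j^b$ has the form $x_{i+1}[\cdot]$. It also equals $x_{j+1}[t_{j+1}^b]$, and the two letters differ, so their holes are in different places. Hence $t_{j+1}^b\in W(x_{i+1})$. There are at most $2p\sigma$ such edges.
- Otherwise, $i$ is the largest index for which the tree $v=e_i[t_j^b]$ has the form $e_i[\cdot]$. So $v$ and $b$ determine $i$ and $j$. By (2), $v=e_a[w]$ for some $a$ and some $w\in W(x_c)$ with $a-d<c\le a$. There are at most $dp\ell$ such trees, and thus at most $2dp\ell$ such edges.

Turán's theorem now gives
$$\sigma^2/(2\alpha)-\sigma/2\le2p\sigma+2dp\ell=O(\alpha\sigma).$$
Hence $\sigma=O(\alpha^2)$ and $\ell=O(\alpha^3)=O(n^6)$. ∎

From now on, $\mathcal A$ is an $n$-state DFTA that agrees with $L$ on $D$. A context $e$ **separates** $s$ and $t$ if both $e[s]$ and $e[t]$ are irreducible and exactly one belongs to $L$. Separated trees reach different states of $\mathcal A$.

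To **shorten** a separating context, the learner repeatedly deletes a block of letters, as long as some deletion leaves a context that separates the same two trees. This takes polynomially many membership queries. By Lemma 5, the result has depth at most $\kappa n^6$.

The learner keeps a depth bound $h$, initially $1$. If a shortened context is deeper than $h$, it **raises** $h$ by doubling it until it is large enough. Thus $h\le2\kappa n^6$, and there are $O(\log(n+1))$ raises.

### 3.3 Classifying trees

The learner keeps a discrimination tree, called the **classifier**, whose leaves partition $D$ into **cells**. Its root branches on the type, and initially there are no other inner nodes.

Every later inner node stores a context $e$ of depth at most $h$ and two trees $u_0,u_1$ that reach the node and are separated by $e$. A tree $s$ that reaches the node proceeds as follows.

1. If $e[s]\in D$, it takes the edge *yes* or *no* according to whether $e[s]\in L$.
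2. Otherwise, if $s\in\mathrm{Far}(e)$, it goes to a cell containing only $s$.
3. Otherwise, Lemma 4 gives a non-root window position $\gamma$ with $s|_\gamma\in\mathrm{Near}(e)$ and $s|_\gamma\ne u_0|_\gamma$. For the first such $\gamma$, it takes a **near edge** labelled $(\gamma,s|_\gamma)$.

When a context of depth at most $h$ separates two trees of one cell, the learner can **split** the cell by turning its leaf into an inner node.

**Lemma 6.** *There are $O(n^p)$ splits in total, and $O(n)$ if $d=1$. The classifier always has $n^{O(1)}$ nodes.*

*Proof.* Cells created by rule 2 are never split. Consider the components of the classifier formed by its *yes* and *no* edges. If a component contains a split, each of its leaves is reached by some tree, and trees at different leaves are separated. So each component contains at most $n-1$ splits, and at most $dp^2n$ near edges leave it.

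Below a near edge $(\gamma,w)$, all trees have value $w$ at $\gamma$, including the stored trees $u_0$. No later near edge taken by a tree can therefore use $\gamma$. Hence a tree takes at most $p-1$ near edges, and the number of splits is
$$O\Big(n\sum_{j<p}(dp^2n)^j\Big)=O(n^p).$$
If $d=1$, there are no near edges. Finally, each split creates $O(n^6)$ children by Lemma 4. ∎

### 3.4 Building the candidate automaton

The algorithm works in rounds. A round ends as soon as it makes **progress**, meaning a split or a raise. Each round builds its candidate from scratch. Let $U$ be the union of the sets $U(e)$ over the contexts in the classifier, and put
$$B=p|U|+4dp^2(h+1),\qquad K=B+dp^2+1.$$
Both numbers are $n^{O(1)}$, and $B\ge2p^2$.

**Bundles.** A **bundle** $P$ is a finite nonempty set of trees of one type, together with a set of **fixed** window positions at which all members agree. The other window positions are **free**. A **singleton bundle** has one member, and all its positions are fixed.

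A tree **matches** $P$ if it has the shape and the fixed values of $P$ and satisfies at least the equalities of its type. A member of $P$ is **fresh** for a set $V$ of trees if none of its values at free positions belongs to $V$. Lemma 4 has the following consequence:

> **(F)** If $t$ matches $P$, $e[t]\in D$, and $s\in P\cap D$ is fresh for $U(e)$, then $e[s]\in D$.

Indeed, any value of $s$ that belongs to $U(e)$ is fixed, and so equals the corresponding value of $t$. This excludes the second alternative of Lemma 4, and the first would give $s=t$.

**Explicit trees and flowers.** A **flower** is a sunflower of $K$ trees from one cell, viewed as a bundle whose fixed positions form the kernel. It **covers** every tree of that cell that has its fixed values.

**Lemma 7.** *In polynomial time, the learner can compute a set $S\subseteq D$ and a set $\Phi$ of flowers, both of cardinality $n^{O(1)}$, such that:*

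1. *$S$ is closed under subtrees;*
2. *every flower of $\Phi$ has all its members outside $S$ and all its fixed values in $S$;*
3. *every tree $f(s_1,\dots,s_k)\in D$ with $k\geq0$ and all $s_i\in S$ belongs to $S$ or is covered by a flower of $\Phi$.*

*Proof.* Start with $X=\Phi=\emptyset$. At every moment, let $S$ consist of the trees of $X$ that have no covered subtree, counting the tree itself. While there is an uncovered tree $t=f(s_1,\dots,s_k)\in D\setminus X$ with all $s_i\in S$, perform the following step.

For each set $\Gamma$ of window positions of $t$, greedily choose a maximal family of trees of $X$ that lie in the cell of $t$, agree with $t$ on $\Gamma$, and differ pairwise at every other window position. If some family has at least $K$ members, add a flower of $K$ of them to $\Phi$. This flower covers $t$. Otherwise, add $t$ to $X$.

No cell contains a sunflower of $pK+1$ trees of $X$. Suppose otherwise, and let $\Gamma$ be its kernel and $t$ its last added member. When $t$ was added, the maximal family for $\Gamma$ had fewer than $K$ members. Each of them agrees at some position outside $\Gamma$ with at most $p$ of the other $pK$ trees of the sunflower. So one of those trees could have extended the family, a contradiction.

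By the sunflower lemma, $X$ has at most $p!(pK)^p$ trees in each cell. Each new flower has a new combination of cell, kernel and fixed values. This combination is determined by the kernel and one member, so $|\Phi|\le2^p|X|$. Thus the loop stops after $n^{O(1)}$ steps.

Both $X$ and $S$ are closed under subtrees. Members of flowers are covered, so they lie outside $S$. Property 3 follows from the stopping condition. Finally, discard all flowers that have a fixed value outside $S$. This preserves property 3: the root of a flower is free, so the fixed values of a flower covering $f(s_1,\dots,s_k)$ are subtrees of the $s_i$. ∎

**Robust bundles.** Applying a symbol to bundles rules out some choices of members, because they would create equalities. We need an invariant under which these losses do not accumulate.

A **ban** for a bundle is a pair $(\gamma,u)$, where $\gamma$ is a free position and $u$ is a tree. A member $s$ **avoids** it if $s|_\gamma\ne u$. A bundle is **robust** if its root is free, its members are outside $S$, its fixed values are in $S$, and some member avoids all bans in $Y\cup Z$ whenever:

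- $Y$ has at most $B$ bans;
- $Z$ has at most $p(d-|\gamma|)$ bans at each free position $\gamma$, all with values in $S$.

Here $|Y\cup Z|<K$. A ban excludes at most one member of a flower, so the flowers of $\Phi$ are robust. A robust bundle has a member that is fresh for any given $V$ with $p|V|\le B$.

Let each of $P_1,\dots,P_k$ be either robust or a singleton bundle from $S$, and let at least one be robust. Their **composition** $f(P_1,\dots,P_k)$ consists of the trees $f(s_1,\dots,s_k)$ with $s_i\in P_i$ that satisfy the following condition:
$$s_i|_\gamma\ne s_j|_\delta\quad\text{if } i\ne j,\ \ |\gamma|,|\delta|<d,\ \text{ and $\gamma$ is free in $P_i$}. \tag{3}$$
Its fixed positions are the positions $i\gamma$ such that $|\gamma|<d$ and $\gamma$ is fixed in $P_i$.

**Lemma 8.** *The composition is a robust bundle. If each $t_i$ matches $P_i$, then $f(t_1,\dots,t_k)$ matches the composition.*

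*Proof.* Equalities within one argument are determined by the type of $P_i$. By (3), equalities between different arguments occur only at fixed positions. So all members have one type, and the claim about matching follows. The fixed values lie in $S$. Each member has a subtree outside $S$, and hence lies outside $S$ itself.

Let $Y,Z$ be as in the definition of robustness. We construct a member avoiding them, which also proves nonemptiness. The bans of $Z$ at the root are avoided automatically. For each robust $P_i$, translate the bans at positions $i\gamma$ into sets $Y_i,Z_i$ of bans at positions $\gamma$.

At each free $\gamma$ with $|\gamma|<d$, add to $Z_i$ a ban for every fixed value of the composition. These values lie in $S$, and the number of bans of $Z_i$ at $\gamma$ becomes at most
$$p(d-|\gamma|-1)+p=p(d-|\gamma|).$$

Choose a robust argument $j$ with $|Y_j|$ largest. For every ban of $Y$ at the root with a value $f(u_1,\dots,u_k)$, add to $Y_j$ the ban of $u_j$ at the root of $P_j$. Root bans with another head symbol are avoided automatically. We still have $|Y_j|\le B$, so we can choose $s_j\in P_j$ avoiding $Y_j\cup Z_j$.

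Every other robust argument has $|Y_i|\le B/2$. Treat these arguments in turn. At each free position of length less than $d$, also ban all values that previously chosen arguments have at positions of length less than $d$. This adds at most $p^2\le B/2$ bans to $Y_i$, so a suitable $s_i$ exists.

Together with the singleton arguments, these choices give a tree that satisfies (3) and avoids $Y\cup Z$. ∎

To keep compositions small, we **prune** them. While a composition has more than $p!K^p$ members, find a sunflower of $K+1$ members and delete one. The designation of fixed positions stays unchanged.

Pruning preserves robustness. If the deleted tree avoided a set of fewer than $K$ bans, then each of these bans excludes at most one of the other $K$ trees of the sunflower. So one of them avoids all the bans.

**The automaton.** The states of $\mathcal H$ are a rejecting sink and certain bundles of irreducible trees. Initially these are the singleton bundles from $S$ and the flowers of $\Phi$. Transitions involving the sink lead to the sink. For a symbol $f$ and bundle states $P_1,\dots,P_k$, we define the transition as follows.

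- **(T1)** Suppose that all $P_i$ are singleton bundles $\{s_i\}$, and let $t=f(s_1,\dots,s_k)$. Go to the sink if $t\notin D$, to $\{t\}$ if $t\in S$, and to a flower covering $t$ otherwise.
- **(T2)** Otherwise, let $Q$ be the pruned composition. Its members have one type and irreducible arguments, so they are all reducible or all irreducible. In the first case, go to the sink. In the second, check that all members fresh for $U$ lie in one cell, and call it the **cell of $Q$**. If an existing robust state has the same cell, fixed positions and fixed values, go to that state. Otherwise, add $Q$ as a state and go to it.

If the check in (T2) fails, the construction stops, and we obtain a context separating two members of $Q$. To see this, take two members that are fresh for $U$ and lie in different cells. Let $e$ be the context at the node where they part. By (F), $e$ gives an irreducible tree on both or on neither. In the latter case, freshness excludes rule 2, and rule 3 depends only on their common fixed values. They would then take the same edge. So $e$ separates them.

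There are at most $(|S|+1)^p$ robust states per cell. Hence the construction finishes with $n^{O(1)}$ states unless a check fails. In each bundle state we designate one member, and make the state accepting if this member belongs to $L$.

**Lemma 9.** *Every $t\in D$ reaches a bundle state of $\mathcal H$ and matches it.*

*Proof.* We use induction on $t$. A tree that matches a singleton bundle equals its member, so the case (T1) is immediate.

In the case (T2), $t$ matches $Q$ by Lemma 8. A redex at the root of a member of $Q$ would thus give a redex at the root of $t$. So the transition does not lead to the sink. Its target has the same type, fixed positions and fixed values as $Q$, and hence $t$ matches it. ∎

### 3.5 Processing counterexamples

**Lemma 10.** *Let $e$ have depth at most $h$ and separate $f(t_1,\dots,t_k)$ from $f(r_1,\dots,r_k)$. Suppose that $t_i$ and $r_i$ match a bundle state $P_i$, for each $i$. Then the learner can find a robust $P_i$, a member $s\in P_i$, and a context that separates $s$ from $t_i$ or from $r_i$.*

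*Proof.* For $i=1,\dots,k$ in turn, choose $s_i\in P_i$ fresh for $U(c)\cup U(c')$, where
$$c=e[f(s_1,\dots,s_{i-1},\square,t_{i+1},\dots,t_k)],$$
$$c'=e[f(s_1,\dots,s_{i-1},\square,r_{i+1},\dots,r_k)].$$
For a singleton bundle this is automatic. For a robust bundle it requires at most $4dp^2(h+1)\le B$ bans.

By (F), replacing the arguments one at a time gives two sequences of irreducible trees. They start with different membership answers, and both end at $e[f(s_1,\dots,s_k)]$. So some replacement changes the answer. It does not involve a singleton bundle, since such a replacement leaves the tree unchanged. ∎

**Lemma 11.** *The learner can make progress in polynomial time, given a context $e$ that separates either*

1. *two members of a flower of $\Phi$ or of a composition built in the current round; or*
2. *a tree $t\in D$ and a member $s$ of the state that $t$ reaches in $\mathcal H$.*

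*Proof.* At the start of every recursive call, shorten $e$. If its depth exceeds $h$, raise $h$ and stop. We may therefore assume that its depth is at most $h$.

(1) All members of a flower lie in one cell, so for a flower we can split. For a composition of $P_1,\dots,P_k$, Lemma 10 gives a context separating two members of some robust $P_i$. This bundle was built earlier, and we recurse.

(2) Let $P$ be the state reached by $t$. It is robust, since $t\ne s$. Choose $s'\in P$ fresh for $U\cup U(e)$, which requires at most $p|U|+2dp^2h\le B$ bans. Then $s'$ lies in the cell of $P$, and $e[s']\in D$ by Lemma 9 and (F). If $e$ separates $s$ from $s'$, apply (1). Otherwise, $e$ separates $t$ from $s'$.

If the transition at the root of $t$ is of kind (T1), then $P$ covers $t$. So $t$ and $s'$ lie in one cell, and we split it.

If it is of kind (T2), let $Q$ be its pruned composition, which $t$ matches. Choose $r\in Q$ fresh for $U\cup U(e)$. Then $e[r]\in D$, and $r$ lies in the same cell as $s'$. If $e$ separates $r$ from $s'$, split this cell. Otherwise, $e$ separates $t$ from $r$, and Lemma 10 applies. It separates either two members of an argument state, or an immediate subtree of $t$ from a member of its state. We continue with (1) or (2), respectively.

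Each call makes at most one further call. Their number is linear in the height of $t$ plus the number of states. ∎

*Proof of Theorem 3.* In each round, the learner attempts to build $\mathcal H$. If a check in (T2) fails, Lemma 11(1) makes progress. Otherwise, it asks an equivalence query and stops on a positive answer. A counterexample $t$ is separated by the empty context from the designated member of its state, so Lemma 11(2) makes progress.

Lemma 6 and the bound on raises give the claimed number of rounds. The bound on states was proved in Section 3.4.

It remains to account for the sizes of trees. Each of the $n^{O(1)}$ trees used to construct bundles is obtained by applying one symbol to trees constructed earlier in the same round. So these trees share a DAG of size $n^{O(1)}$. Every side tree of every context is such a tree from some round, or a subtree of a counterexample. Contexts have depth $O(n^6)$. The elements of $U(e)$ are subtrees of side trees and can be computed directly from the definition. Hence all queries and operations have polynomial size and cost. ∎

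## 4 Applications

### 4.1 Learning with an ordinary teacher

The teacher of [13] compares a DFTA with the target on all trees. To use this teacher, we need to compare two known automata on $D$ without queries.

**Lemma 12** (cf. [4]). *For fixed $\mathcal R$ and a given DFTA $\mathcal C$, one can find a tree in $L(\mathcal C)\cap D$, or determine that none exists, in polynomial time.*

*Proof.* Let $\mathcal C$ have $\nu$ states. By Lemma 5 with $u_0=u_1$, a witness with the fewest nodes has height at most $H=\lceil\kappa\nu^6\rceil$.

Put $T_{-1}=\emptyset$. Obtain $T_j$ from $T_{j-1}$ by adding all irreducible trees whose immediate subtrees lie in $T_{j-1}$, and then pruning. To prune, consider the trees of one state and one type. Delete a member of a sunflower of $2dp^2H+2$ such trees for as long as the sunflower lemma supplies one. Each $T_j$ has polynomial size.

Suppose that a deleted tree $s$ satisfies $e[s]\in D$, where $e$ has depth at most $H$. At most $p|U(e)|\le2dp^2H$ members of its sunflower fail to be fresh for $U(e)$. By (F), some remaining member $s'$ satisfies $e[s']\in D$.

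It follows by induction on $j$ that if $t$ has height at most $j$, $e$ has depth at most $H-j$, and $e[t]\in D$, then some $s\in T_j$ with the same state as $t$ satisfies $e[s]\in D$. For the induction step, replace the immediate subtrees of $t$ one at a time, and then use the previous paragraph. Taking $j=H$ and the empty context shows that $T_H$ contains a witness if there is one. ∎

**Theorem 13.** *Fix $\mathcal F$ and a weakly normalizing TRS $\mathcal R$. Let $L$ be regular, let $\mathcal R$ be consistent with $L$, and put $n=n_{\mathcal R}(L)$. The minimal DFTA of $L$ can be learned from an ordinary teacher with $O(n^p)$ equivalence queries. Apart from computing one normal form of each counterexample, the time is polynomial in the size $N$ of this DFTA and in the sizes of the counterexamples and their normal forms.*

*Proof.* Run two copies of the algorithm of Theorem 3, one for $\mathcal R$ and one for the empty TRS. Forward their membership queries to the teacher. Let $\mathcal H$ and $\mathcal C$ be their respective current candidates, with $\mathcal C$ minimized. Repeatedly perform the first applicable step.

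1. Test whether $\mathcal R$ is consistent with $L(\mathcal C)$. By [13, Section 3.1], this holds exactly when the two sides of each rule evaluate to the same state under every assignment of states to variables. For fixed $\mathcal R$, the test takes polynomial time. On failure it gives trees $s\to_{\mathcal R}t$, as DAGs of polynomial size, exactly one of which $\mathcal C$ accepts. One membership query then identifies a counterexample to $\mathcal C$.
2. Apply Lemma 12 to a product automaton to find a tree of $D$ on which $\mathcal H$ and $\mathcal C$ disagree. If there is one, a membership query tells which candidate it refutes.
3. Ask the teacher about $\mathcal C$, and stop if it is correct. Otherwise, normalize the counterexample. The result still refutes $\mathcal C$, since $\mathcal R$ is consistent with both $L$ and $L(\mathcal C)$. It also refutes $\mathcal H$, since the candidates agree on $D$.

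In each case, pass the counterexample to the copy or copies that it refutes. Every unsuccessful query in step 3 gives a counterexample to the first copy, so there are $O(n^p)$ of them.

Since $n\le N$, there are $N^{O(1)}$ steps in total. All candidates have size $N^{O(1)}$ regardless of earlier counterexamples. Hence so do the trees produced in steps 1 and 2, and the time bound follows. ∎

In Example 2(a), this gives a number of equivalence queries polylogarithmic in $N$.

### 4.2 Equality tests between brothers

In a **deterministic automaton with tests between brothers** [3], the state of $f(t_1,\dots,t_k)$ depends on $f$, the states of the $t_i$, and the partition of $\{1,\dots,k\}$ defined by $t_i=t_j$. These automata recognize non-regular languages, such as the set of perfect binary trees over one binary symbol and one constant.

**Corollary 14.** *Over a fixed signature, deterministic automata with tests between brothers are learnable in polynomial time from membership and equivalence queries, with candidates of the same kind. An $n$-state target requires $O(n)$ equivalence queries.*

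*Proof.* For each symbol $f$ and partition $\pi$ of its arguments, introduce a symbol $f_\pi$ with one argument per block. For each two blocks, add a rule that merges them when the corresponding arguments are equal. This TRS has $d=1$, and its normal forms are the trees in which brothers are always distinct.

Encode $f(t_1,\dots,t_k)$ recursively by $f_\pi$ applied to the encoding of one subtree from each block, where $\pi$ is the equality partition. This is a bijection onto the normal forms, computable in both directions in polynomial time on DAGs. Under it, automata with tests between brothers correspond to DFTA with the same states. Apply Theorem 3. ∎

### 4.3 Unknown advice

Call a rule $l\to r$ **shrinking** if $r$ has fewer nodes than $l$ and no variable occurs more often in $r$ than in $l$. A pair $(\mathcal R',\mathcal H)$ of a shrinking TRS and a DFTA defines a language: normalize with $\mathcal R'$ by a fixed strategy, and run $\mathcal H$.

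**Corollary 15.** *Fix $\mathcal F$ and a number $b$. Suppose that some unknown TRS $\mathcal R$ of shrinking rules, with left-hand sides of size at most $b$, is consistent with $L$, and that $n=n_{\mathcal R}(L)<\infty$. Then $L$ is learnable, with pairs $(\mathcal R',\mathcal H)$ as candidates, in time polynomial in $n$ and the uncompressed size of counterexamples.*

*Proof.* Let $\mathcal R'$ initially contain all such rules, of which there are finitely many up to renaming. Run the algorithm of Theorem 3 for $\mathcal R'$.

Given a counterexample $t$, ask membership queries along its normalizing sequence, which has at most $|t|$ steps. If some step changes the answer, remove the rule used and restart. Otherwise, the normal form is a counterexample for the running algorithm.

No rule of $\mathcal R$ is ever removed. So every normal form of $\mathcal R'$ is a normal form of $\mathcal R$, and $n_{\mathcal R'}(L)\le n$. There are $O(1)$ restarts. ∎

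## 5 Limits of learning on normal forms

Angluin and Kharitonov [2] proved that finite unions of deterministic word automata are not predictable in polynomial time with membership queries, assuming that quadratic residuosity, inverting RSA, or factoring Blum integers is intractable. We combine their theorem with the input-repetition technique of Pitt and Warmuth [17].

**Proposition 16.** *Under any of these assumptions, there is no polynomial-time learner with a normal-form teacher in either of the following settings.*

1. *The TRS is part of the input, and time is measured in $n$, $m$ and the size of the TRS. This holds even for left-linear convergent systems over a fixed signature.*
2. *The rules are fixed to be $g(X)\cdot g(X)\to g(X)$ and $g(X)\cdot Y\cdot g(X)\to g(X)\cdot Y$, matching is modulo associativity of the product, and normal forms are bracketed to the left.*

*Proof.* By padding and binary encoding, it suffices to predict a union of $q$ automata, each with at most $q$ states, on $\{0,1\}^z$. In each setting we give a map $w\mapsto t_w$ into normal forms that can be computed, recognized and inverted in polynomial time. We also give a DFTA of size polynomial in $q,z$ that accepts a normal form exactly when it is $t_w$ for some $w$ in the union.

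Membership queries can then be simulated. Replacing equivalence queries by random tests, as in [1], turns a polynomial-time learner into a predictor.

(1) Use a binary list constructor $f$ and constants $0,1,\mathit{nil},\bot$. Take the rules $f(\bot,X)\to\bot$ and $f(X,\bot)\to\bot$, and for $b=0,1$ the rule
$$f(b,f(Y_1,\dots f(Y_{z-1},f(1-b,Y_z))\dots))\to\bot.$$
The system is left-linear and terminating. It is confluent because the only normal form of any reducible term is $\bot$.

A list of bits is irreducible exactly when it has period $z$. Let $t_w$ be the list that spells $w^q$ from the bottom up. The DFTA checks that its input is a list of $qz$ bits and that, for some $j$, the $j$th automaton accepts the $j$th block.

(2) Use unary symbols $g,\mathit{succ}$ and constants $0,1$, and write $\langle j,b\rangle=g(\mathit{succ}^j(b))$. A DFTA of polynomial size can check that its input is a left-bracketed product
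$$\prod_{j=1}^{q}\prod_{i=1}^{z}\ \langle jz+i,\ b_{j,i}\rangle\cdot\langle (j+1)z+i,\ 1-b_{j,i}\rangle$$
and that, for some $j$, the $j$th automaton accepts $b_{j,1}\cdots b_{j,z}$.

Such a product is irreducible exactly when its factors are distinct. This means that $b_{j+1,i}\ne1-b_{j,i}$ for all $j<q$ and all $i$, that is, all $q$ rows are equal. Let $t_w$ be the product whose rows are all $w$. ∎

## 6 Conclusions

For any fixed weakly normalizing TRS that is consistent with the target, a learner needs to pay only for the behaviour of the target on normal forms, apart from the cost of normalization. This can be exponentially cheaper than constructing the minimal DFTA, and it brings non-regular languages within the reach of learning with advice.

The exponents in our bounds are large, and we make no claim about practical performance. We do not know whether the degree of the running time can be made independent of the TRS, or whether $O(n)$ equivalence queries always suffice for a polynomial-time learner. Our bounds also draw no benefit from one-sided advice or from non-normalizing rules such as commutativity.
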